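# SPARE: A Vocabulary-free Construction of Perturbation Sets for Certifying Word Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

The SAFER certificate against synonym substitution requires every word to be perturbed uniformly within a set, and synonyms to have sets of the same size $K$. We determine how much this requirement can cost, compared with assigning weights to the same replacements. If each word has at most $s$ synonyms, the worst-case loss in overlap is $\Theta(\min\{1,\sqrt{\log s/K}\})$. The upper bound is *vocabulary-free*: it holds for all words at once, however many there are. It is attained by a deterministic polynomial-time algorithm that solves a sequence of minimum cut problems. The lower bound is topological, and it persists when the weighted noise has overlap arbitrarily close to one. Consequently, sets of size $\Theta(L^2\log s)$ are sufficient, and in the worst case necessary, to match weighted noise on all sentences of length $L$.

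## 1 Introduction

Randomized smoothing certifies a classifier by averaging its predictions over random perturbations of the input (Cohen et al., 2019). Ye, Gong and Liu (2020) adapted it to synonym substitution in their method SAFER. Each word $x$ is replaced by a uniform draw from a perturbation set $P_x$, and the certificate improves as the sets of synonyms overlap more. They choose the sets by a nearest-neighbor heuristic and leave better constructions to future work.

In this paper, we study a hypothesis of their theorem: the noise is uniform, and synonyms have sets of equal size. Weighted noise, used for example in Text-CRS (Zhang et al., 2024), is easier to design, because maximizing its overlap is a linear program. *How large must the sets be before they can do what weights can do?*

Several lines of work come close to this question. Correlated sampling rounds weight vectors to sets so that each pair stays close in expectation. Naor et al. (2025) lose a factor $O(\log K)$, which was reduced to a constant by Anari et al. (2026) together with Cesari and Colomboni (2026). For the related problem of packing cuts, Rabani et al. (2008) lose a factor depending on the number of vertices. Barman and Chawla (2009) remove this dependence when each terminal is a single vertex. In coarse geometry, Niblo et al. (2024) and Zhang and Zhu (2024) replace weights by sets qualitatively, allowing the supports to grow.

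However, these results do not answer the question. The sets are fixed once and must serve every pair of synonyms. Random rounding with a union bound achieves this with a loss of $O(\sqrt{\log|V|/K})$, where $V$ is the vocabulary. The local lemma only replaces $|V|$ by the number of words that share a replacement with a given word, and this number is not bounded in terms of $s$ and $K$.

We propose a spectral rounding method, SPARE, whose loss is $O(\sqrt{\log s/K})$. It keeps a multiplicative penalty for each pair of synonyms and controls the *largest eigenvalue* of the penalty matrix, where the standard method controls the sum of the penalties. We also prove a matching lower bound. It shows that guarantees in expectation have no worst-case counterpart: with only four synonyms per word, weights can have overlap $1-\varepsilon$ for any $\varepsilon>0$, while every choice of sets has overlap $1-\Omega(K^{-1/2})$ somewhere.

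## 2 Perturbation Sets and Weighted Noise

Let $V$ be a finite vocabulary. Each word $x$ has a synonym set $S_x\ni x$ with $|S_x|\le s$. The synonym relation is symmetric, and we call its graph the *synonym network*. An attacker may change a sentence $\mathbf X=x_1,\dots,x_L$ to any $\mathbf X'$ with $x_i'\in S_{x_i}$ for all $i$.

Each word also has a list $A_x\subseteq V$ of replacements that the defender considers acceptable. Perturbation sets of size $K$ are sets $P_x\subseteq A_x$ with $|P_x|=K$. A *weighted noise* is a family of distributions $\pi_x$ on $A_x$ with $\pi_x(z)\le 1/K$. Equivalently, each $\pi_x$ is a mixture of uniform distributions on $K$-subsets of $A_x$.

**Overlap.** Define
$$q_x(\pi)=\min_{x'\in S_x}\sum_z\min\{\pi_x(z),\pi_{x'}(z)\},\qquad q_{\mathbf X}(\pi)=1-\prod_{i=1}^L q_{x_i}(\pi).$$
For sets, this gives the quantity $q_x(P)=\min_{x'\in S_x}|P_x\cap P_{x'}|/K$ used by SAFER.

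**The Certificate.** Let $g(\mathbf X,y)$ be the probability that the base classifier returns $y$ when the words of $\mathbf X$ are perturbed independently. Coupling the words one at a time gives $|g(\mathbf X',y)-g(\mathbf X,y)|\le q_{\mathbf X}$. A prediction is therefore certified when its score exceeds all others by more than $2q_{\mathbf X}$, which is impossible once $q_{\mathbf X}\ge1/2$. For sets, this is the certificate of Ye et al. (2020), who also show that it cannot be improved using the top two scores alone.

## 3 Constructing the Perturbation Sets

Our plan is to optimize a weighted noise first, and then round it to sets.

### 3.1 Guaranteed Overlap

The following theorem controls the rounding error at every word. The proofs are deferred to Appendix A.

**Theorem 1 (Vocabulary-free Rounding).** *For every weighted noise $\pi$, there are sets $P_x\subseteq\operatorname{supp}\pi_x$ of size $K$ such that*
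$$q_x(P)\ \ge\ q_x(\pi)-27\sqrt{\frac{\log(s+2)}{K}}\qquad\text{for every }x\in V.$$
*For rational $\pi$, they can be found in deterministic polynomial time. If $P_x$ may contain repeated words, the condition $\pi_x(z)\le1/K$ can be dropped.*

This is the error that sampling would give at a single word with $s$ synonyms. The theorem obtains it at all words simultaneously.

**Tightness.** When the overlap is close to one, the sampling error at a single word is much smaller, so one might expect Theorem 1 to improve in that regime. It does not.

**Theorem 2 (Tightness).** *There is an absolute constant $c>0$ with the following property. For all $K\ge1$, $s\ge5$ and $\varepsilon\in(0,1)$, there are a synonym network with $|S_x|\le s$ and a radius $r$ such that, with $A_x$ the ball of radius $r$ around $x$:*

*(a) some weighted noise, with at most $4K$ words in each support, has $q_x(\pi)\ge1-\varepsilon$ for all $x$;*

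*(b) for all sets $P_x\subseteq A_x$ of a common size $1\le k\le4K$, some word has*
$$q_x(P)\le 1-c\min\Big\{1,\sqrt{\log s/K}\Big\}.$$

In particular, if the lists are shrunk to the supports in (a), no choice of set size helps. The two theorems translate to sentences as follows.

**Proposition 1.** *Let $\varepsilon\in(0,1)$. If $K\ge729L^2\varepsilon^{-2}\log(s+2)$, the sets of Theorem 1 satisfy $q_{\mathbf X}(P)\le q_{\mathbf X}(\pi)+\varepsilon$ for every sentence of length $L$.*

*Conversely, suppose $s\ge5$, $L\ge1/c$ and $K\le c^2L^2\log s$. Then there is an instance with $q_{\mathbf X}(\pi)\le\varepsilon$ for all sentences of length $L$, in which every choice of sets of size $K$ leaves such a sentence with $q_{\mathbf X}(P)>1/2$.*

### 3.2 The Algorithm

**Choosing the Weights.** The function $q_x(\pi)$ is concave and piecewise linear. A linear program therefore maximizes either $\min_x q_x(\pi)$ or a frequency-weighted average of the overlaps. Every family of sets is feasible for this program. Hence rounding its solution gives sets that are optimal up to the additive error in Theorem 1.

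**Rounding the Weights.** We apply the following general result to $w_x=K\pi_x$. A *rounding* of a vector with entries in $[0,1]$ is a zero-one vector that keeps its zeros and ones.

**Theorem 3 (Rounding on a Graph).** *Let each vertex $x$ of a finite graph of maximum degree less than $s$ carry a vector $w_x\in[0,1]^n$ with $\|w_x\|_1\le K$. Put $\sigma=\sqrt{K\log(s+2)}$. There are roundings $u_x$ of $w_x$ such that, for all edges $xx'$ and all vertices $x$,*
$$\|u_x-u_{x'}\|_1\le\|w_x-w_{x'}\|_1+29\sigma,\qquad \big|\|u_x\|_1-\|w_x\|_1\big|\le12\sigma .$$
*For rational inputs, they can be found in deterministic polynomial time.*

SPARE maintains a penalty $a_e$ for each edge and two penalties $a_x^\pm$ for each vertex, all initially $1$. They form a symmetric matrix $M$, with entry $a_e$ at the edge $e$ and diagonal entries $a_x^++a_x^-$. Fix a step size $\eta$. For each coordinate $z$ in turn, write $p_x=w_x(z)$ and do the following.

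1. Compute $\psi=((s+2)I-M)^{-1}\mathbf 1$. Set $c_e=2a_e\psi_x\psi_{x'}$ for $e=xx'$, and $c_x=(a_x^+-a_x^-)\psi_x^2$.
2. Find a rounding $\hat p$ of $p$ that minimizes
$$\sum_{e=xx'}c_e|\hat p_x-\hat p_{x'}|+\sum_xc_x\hat p_x .$$
This is a minimum cut problem. Set $u_x(z)=\hat p_x$.
3. Put $d_x=\hat p_x-p_x$, $\ d_e=|\hat p_x-\hat p_{x'}|-|p_x-p_{x'}|$ and $n_e=|d_x|+|d_{x'}|$. Update
$$a_e\leftarrow a_e(1+\eta d_e-18\eta^2n_e),\qquad a_x^\pm\leftarrow a_x^\pm(1\pm\eta d_x).$$

A minimum cut is as good as random rounding inside *every* region of the network, up to a boundary term. We show that the boundary terms have only a second-order effect on the spectrum of $M$, which the term $18\eta^2n_e$ offsets. No penalty can then exceed $s+2$.

Multiplicative penalties are classical (Raghavan, 1988), and the resolvent is reminiscent of the barrier method of Batson et al. (2012). Our analysis uses the ground-state identity and the level-set argument behind Cheeger's inequality.

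## 4 Further Applications

Theorem 3 has two consequences outside smoothing.

**Packing Cuts between Sets.** Given $K$ pairs of disjoint vertex sets, we wish to separate each pair by a cut while minimizing the largest number of cuts through an edge. Barman and Chawla (2009) point out that terminal sets cannot simply be merged into single terminals. Relax each cut to a $[0,1]$-valued function that equals $0$ and $1$ on its two sets, solve the linear program, and apply Theorem 3. On graphs of degree less than $s$, the resulting load is at most $\mathrm{OPT}+29\sqrt{K\log(s+2)}$, whatever the size of the graph.

**Triangulations.** As a by-product, for which we claim no priority, a simplicial triangulation of the $n$-torus has $s\ge e^{n/3364}-2$ vertices. To see this, lift it to $\mathbb R^n$, where its simplices have diameter at most some $D$. For $B\ge D$, keep the simplices meeting $[-2B,2B]^n$, and let $w_x(j)$ be $\frac12+\frac{x_j}{2B}$ clipped to $[0,1]$. Round with $K=n$ and extend linearly over simplices.

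Coordinate $j$ of this map equals $0$ and $1$ on the two faces $x_j=\mp2B$. By the Poincaré–Miranda theorem, some point maps to $(\frac12,\dots,\frac12)$. Two independent vertices drawn with its barycentric weights differ in $n/2$ coordinates on average. Thus $n/2\le nD/(2B)+29\sqrt{n\log(s+2)}$, and we let $B\to\infty$.

## 5 Conclusion

We determined, up to a constant factor, the worst-case cost of using uniform perturbation sets of equal size, and gave an algorithm that attains it. The cost depends on the number of synonyms per word and not on the size of the vocabulary.

The results concern the margin $2q_{\mathbf X}$ that the certificate demands. The scores of a trained classifier also depend on the noise, and we report no experiments. Our constant is too large to give a useful guarantee at $K=100$, and the networks in Theorem 2 have exponentially many words in $K$. The optimal loss as a joint function of $K$, $s$ and $|V|$ remains open.

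## References

- N. Anari, A. Haqi, E. Ma. 2026. On rounding on the hypersimplex. arXiv:2606.00996.
- S. Barman, S. Chawla. 2009. Packing multiway cuts in capacitated graphs. *SODA*.
- J. Batson, D. Spielman, N. Srivastava. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- T. Cesari, R. Colomboni. 2026. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.
- Z. Chase, B. Chornomaz, S. Moran, A. Yehudayoff. 2023. Local Borsuk-Ulam, stability, and replicability. arXiv:2311.01599.
- J. Cohen, E. Rosenfeld, Z. Kolter. 2019. Certified adversarial robustness via randomized smoothing. *ICML*.
- S. Hoory, N. Linial, A. Wigderson. 2006. Expander graphs and their applications. *Bull. AMS*.
- J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, D. Wajc. 2025. Dimension-free correlated sampling for the hypersimplex. arXiv:2511.13573.
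- G. Niblo, N. Wright, J. Zhang. 2024. Building weight-free Følner sets for Yu's Property A in coarse geometry. arXiv:2405.06438.
- Y. Rabani, L. Schulman, C. Swamy. 2008. Approximation algorithms for labeling hierarchical taxonomies. *SODA*.
- P. Raghavan. 1988. Probabilistic construction of deterministic algorithms. *JCSS*.
- M. Ye, C. Gong, Q. Liu. 2020. SAFER: A structure-free approach for certified robustness to adversarial word substitutions. *ACL*.
- J. Zhang, J. Zhu. 2024. A weight-free characterisation of Yu's Property A. arXiv:2412.16549.
- X. Zhang et al. 2024. Text-CRS: A generalized certified robustness framework against textual adversarial attacks. arXiv:2307.16630.

## A Appendix

### A.1 Proof of Proposition 1

Lowering each of $L$ numbers in $[0,1]$ by at most $\varepsilon/L$, while keeping them nonnegative, lowers their product by at most $\varepsilon$. The first claim thus follows from Theorem 1.

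For the second, apply Theorem 2 with $\varepsilon/L$. Part (a) gives $q_{\mathbf X}(\pi)\le\varepsilon$. Part (b) gives a word with $q_x(P)\le1-1/L$. The sentence consisting of $L$ copies of it has $q_{\mathbf X}(P)\ge1-1/e>1/2$. ∎

### A.2 Proof of Theorems 1 and 3

We first deduce Theorem 1 from Theorem 3. Round $w_x=K\pi_x$ and regard $u_x$ as a subset of $\operatorname{supp}\pi_x$. This support has at least $K$ words, so adding or deleting at most $12\sigma$ of them gives a set $P_x$ of size $K$. For synonyms $x,x'$,
$$2\big(K-|P_x\cap P_{x'}|\big)\le\|w_x-w_{x'}\|_1+53\sigma=2K\Big(1-\sum_z\min\{\pi_x(z),\pi_{x'}(z)\}\Big)+53\sigma .$$
Dividing by $2K$ proves the bound.

Without the condition $\pi_x(z)\le 1/K$, use $K$ copies $(z,i)$ of each word, with $w_x(z,i)=\min\{1,(K\pi_x(z)-i+1)_+\}$. These vectors have the same $\ell_1$ norms and distances as the vectors $K\pi_x$. Identifying the copies afterwards can only increase overlaps.

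Theorem 3 rests on the following invariant, where $\lambda=s+2$.

**Lemma 1.** *Let $0<\eta\le1/10$. If all penalties are positive and $M$ has spectral radius less than $\lambda$, the same holds after one round of the algorithm.*

**Proof of Theorem 3.** If $\sigma>K/12$, rounding all fractional entries down suffices. Otherwise, choose a rational $\eta$ with $0.1\,\sigma\le\eta K\le0.101\,\sigma$. Then $\eta\le1/100$ and $(\log\lambda)/\eta\le10\sigma$.

Initially the row sums of $M$ are at most $s+1$, so Lemma 1 applies throughout. The entries of a symmetric matrix are bounded by its spectral radius. Hence every final penalty is at most $\lambda$.

We use $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Let $D_x=|\|u_x\|_1-\|w_x\|_1|$. Summing the logarithms of the factors in $a_x^\pm$ gives
$$D_x\le10\sigma+\eta\|u_x-w_x\|_1\le10\sigma+\eta(2K+D_x).$$
Thus $D_x\le12\sigma\le K$, and so $\|u_x-w_x\|_1\le3K$.

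For an edge, put $\xi=\eta d_e-18\eta^2n_e$. Since $|d_e|\le\min\{1,n_e\}$ and $n_e\le2$, we have both $|\xi|\le2.8\,\eta n_e$ and $|\xi|\le4.6\,\eta$. Therefore $\log(1+\xi)\ge\eta d_e-31\eta^2n_e$. The values of $n_e$ over all rounds sum to at most $6K$, so
$$\|u_x-u_{x'}\|_1-\|w_x-w_{x'}\|_1\le10\sigma+186\,\eta K\le29\sigma .$$

Finally, each penalty is a product of at most $n$ rational factors, determined by $\eta$, the input and the chosen bits. All linear systems and cut problems therefore have polynomial bit size. ∎

**Proof of Lemma 1.** The Neumann series shows that $\psi>0$. The update factors are at least $1-\eta-36\eta^2>0$, so the updated matrix $M'$ is nonnegative and symmetric. It suffices to prove $\varphi^\top M'\varphi<\lambda\|\varphi\|_2^2$ for all nonzero $\varphi\ge0$.

Write $\varphi_x=\psi_xh_x$. For $e=xx'$, put $\gamma_e=|h_x-h_{x'}|$ and $m_e=\sqrt{h_xh_{x'}}$. Multiplying $\lambda\psi_x=(M\psi)_x+1$ by $\psi_xh_x^2$ and summing gives
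$$\lambda\|\varphi\|_2^2-\varphi^\top M\varphi=\frac12\sum_ec_e\gamma_e^2+\sum_x\psi_xh_x^2>\frac12\sum_ec_e\gamma_e^2. \tag{1}$$
By the update rule,
$$\varphi^\top(M'-M)\varphi=\eta\Lambda-18\eta^2\sum_ec_en_em_e^2,\qquad \Lambda:=\sum_ec_ed_em_e^2+\sum_xc_xd_xh_x^2. \tag{2}$$

Fix a vertex set $U$ and draw $\tau$ uniformly from $(0,1)$. Replace $\hat p_x$ by $\mathbb I\{p_x\ge\tau\}$ for $x\in U$, leaving the other values unchanged. The result is again a rounding of $p$. The expected change in cost is $-c_ed_e$ for an edge inside $U$, and $-c_xd_x$ for a vertex in $U$. For a boundary edge with endpoint $x\in U$, it is at most $c_e|d_x|\le c_en_e$. Since $\hat p$ is optimal,
$$\sum_{e\subseteq U}c_ed_e+\sum_{x\in U}c_xd_x\le\sum_{e\in\partial U}c_en_e .$$
Apply this to $U=\{x:h_x^2>\theta\}$ and integrate over $\theta>0$:
$$\sum_{e=xx'}c_ed_e\min\{h_x^2,h_{x'}^2\}+\sum_xc_xd_xh_x^2\le\sum_{e=xx'}c_en_e|h_x^2-h_{x'}^2|.$$
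We have
$$0\le m_e^2-\min\{h_x^2,h_{x'}^2\}\le m_e\gamma_e,\qquad |h_x^2-h_{x'}^2|\le\gamma_e^2+2m_e\gamma_e .$$
With $|d_e|\le n_e$, this yields $\Lambda\le\sum_ec_en_e(\gamma_e^2+3m_e\gamma_e)$.

Now $3\eta m_e\gamma_e\le\gamma_e^2/8+18\eta^2m_e^2$ and $n_e(\eta+1/8)\le1/2$. Hence
$$\eta\Lambda\le\frac12\sum_ec_e\gamma_e^2+18\eta^2\sum_ec_en_em_e^2 .$$
Combining this with (1) and (2) finishes the proof. ∎

### A.3 Proof of Theorem 2

Below, $C$ denotes absolute constants. We use the standard existence of cubic expanders (see Hoory et al., 2006). There is an absolute $\kappa$ such that every even number of vertices, at least four, carries a 3-regular graph satisfying
$$\operatorname{Var}(\phi)\le\kappa\,\mathbb E(\phi(\omega)-\phi(\omega'))^2 \tag{3}$$
for all real functions $\phi$. Here the variance is over a uniform vertex and $\omega\omega'$ is a uniform edge.

**The Network.** The construction is a form of replacement product. Set
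$$N=K+1,\qquad b=\min\Big\{K,\Big\lfloor\log_2\frac{s+1}3\Big\rfloor\Big\}\ge1,\qquad T=\big\lceil\sqrt{K/b}\,\big\rceil,\qquad m=\lceil2/\varepsilon\rceil .$$
A *tag* is a pair $\omega=(\omega^+,\omega^-)\in\{0,1\}^N\times\{0,1\}^N$, and its reverse is $\bar\omega=(\omega^-,\omega^+)$. Let $H$ be a graph on the tags as in (3), with diameter $D$. Put $r=(D+1)(2Nm+1)$, and let $W>r+3T$ be a multiple of $4Nm$.

The words are the pairs $(v,\omega)$, where the *site* $v$ lies in $(\mathbb Z/4W\mathbb Z)^N$. The synonyms of $(v,\omega)$ are

- the words $(v,\omega')$ with $\operatorname{dist}_H(\omega,\omega')\le b$;
- the word $(v+\omega^+-\omega^-,\bar\omega)$.

This relation is symmetric, and $|S_x|\le3\cdot2^b-1\le s$. If two sites have $\ell_\infty$ distance $\ell$, words at these sites have network distance between $\ell$ and $(D+1)(\ell+1)$.

**Proof of (a).** For $0\le i<2N$, cut the torus into cubes along the walls $v_j\equiv2mi\pmod{4Nm}$. Represent each cube by a word at its center. These words are distinct.

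At a site $v$, give each cube containing $v$ the weight $\min\{1,\ell/m\}$, where $\ell$ is the distance from $v$ to the boundary of the cube. Call the resulting vector $h_v$. It has at most $2N\le4K$ nonzero entries, all on words within distance $r$ of every word at $v$.

Each coordinate of $v$ is at distance less than $m$ from the walls of at most one grid. So at least $N$ weights equal $1$, and $\pi_{(v,\omega)}=h_v/\|h_v\|_1$ has probabilities at most $1/K$. Neighboring sites satisfy $\|h_v-h_{v'}\|_1\le2N/m$. Their distributions therefore have total variation distance at most $\|h_v-h_{v'}\|_1/\|h_v\|_1\le2/m\le\varepsilon$. ∎

For (b), identify sets with their indicator vectors. Let $t>0$ be any upper bound on $\|P_x-P_{x'}\|_1$ over synonyms, and let $\bar P_v$ be the average of $P_{(v,\omega)}$ over tags. Put $\phi_v(\omega)=\|P_{(v,\omega)}-\bar P_v\|_1$. Summing (3) over coordinates gives, for a uniform tag,
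$$\mathbb E\,\phi_v(\omega)=2\sum_z\operatorname{Var}\big(P_{(v,\omega)}(z)\big)\le2\kappa t. \tag{4}$$

Let $\mu$ give probabilities $\frac14,\frac12,\frac14$ to $-1,0,1$. For a uniform tag, $\omega^+-\omega^-$ has law $\mu^{\otimes N}$. For a random pair with $v'-v\in\{-1,0,1\}^N$, define
$$\mathcal I(v,v')=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(v'-v\mid v)\,\big\|\,\mu^{\otimes N}\big).$$
We use the same notation in dimension one. The proof needs three lemmas.

**Lemma 2.** *If such a pair of sites is exchangeable, then $\mathbb E\|\bar P_v-\bar P_{v'}\|_1\le Ct\,(1+\mathcal I(v,v')/b)$.*

**Lemma 3.** *For every real $\zeta$ there are random integers $\xi_0,\dots,\xi_{7T-3}$, all within $3T$ of $\zeta$, with the following properties. The first and last are independent, with a common law $\nu_\zeta$ that is continuous in $\zeta$. Each consecutive pair is exchangeable, differs by at most one, and has $\mathcal I\le32/T^2$.*

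**Lemma 4.** *Let $F:\mathbb S^K\to[0,1]^V$ be continuous with $\|F(\theta)\|_1=k>0$. Suppose $F(\theta)$ and $F(-\theta)$ always have disjoint supports. Then for some $\theta$,*
$$\Gamma(\theta):=\sum_zF_z(\theta)(1-F_z(\theta))\ge\min\{3K/32,\ k/4\}.$$

Lemma 3 is a discrete substitute for the Maurey–Pisier rotation of Gaussian vectors. Lemma 4 is close in spirit to the local Borsuk–Ulam theorem of Chase et al. (2023).

**Proof of (b).** For $\theta\in\mathbb S^K\subset\mathbb R^N$, let $\zeta=W\theta/\|\theta\|_\infty$. Define $F(\theta)=\mathbb E\bar P_v$, where $v\sim\bigotimes_j\nu_{\zeta_j}$ is reduced modulo $4W$. The sites used for $\theta$ and for $-\theta$ are at distance at least $2W-6T>2r$, so their perturbation sets are disjoint. Since $k\le4K$, Lemma 4 gives a $\theta$ with $\Gamma(\theta)\ge3k/128$.

For this $\theta$, run Lemma 3 independently in the $N$ coordinates. This joins two independent copies $v,v'$ of the site by fewer than $7T$ exchangeable steps. Each step has $\mathcal I\le32N/T^2\le64b$. Give the endpoints independent uniform tags. By Lemma 2 and (4),
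$$2\Gamma(\theta)=\mathbb E\|P_{(v,\omega)}-P_{(v',\omega')}\|_1\le4\kappa t+\mathbb E\|\bar P_v-\bar P_{v'}\|_1\le CTt .$$
Thus some synonyms satisfy $\|P_x-P_{x'}\|_1\ge k/(CT)$, which means $1-q_x(P)\ge1/(2CT)$. Finally, $T\le2\sqrt{K/b}$, and $b$ is at least a constant multiple of $\min\{K,\log s\}$. ∎

**Proof of Lemma 2.** Apply (3) to indicator functions. Adding its neighbors to a set of at most half the tags multiplies its size by at least $e^\vartheta:=1+1/(4\kappa)$.

By (4), at most half the tags have $\phi_v>4\kappa t$. Moreover, $\phi_v$ changes by at most $jt$ over distance $jb$ in $H$. So the $jb$-neighborhood of $\{\phi_v>(4\kappa+j)t\}$ contains at most half the tags, and
$$\mathbb P\big(\phi_v>(4\kappa+j)t\big)\le e^{-\vartheta bj},\qquad j=0,1,\dots$$
It follows that, for a uniform tag,
$$\mathbb E\exp\Big(\frac{\vartheta b}2\big(\phi_v/t-4\kappa-1\big)\Big)\le1+\sum_{j\ge0}e^{-\vartheta bj/2}\le C .$$
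The entropy inequality $\mathbb E_Q Y\le\mathrm{KL}(Q\|\mathrm{unif})+\log\mathbb E_{\mathrm{unif}}e^Y$ now gives
$$\mathbb E_Q\,\phi_v\le Ct\,\big(1+\mathrm{KL}(Q\|\mathrm{unif})/b\big) \tag{5}$$
for every distribution $Q$ on tags.

Given $(v,v')$, draw $\omega$ uniformly subject to $\omega^+-\omega^-=v'-v$. The expected divergence of $\operatorname{law}(\omega\mid v)$ from uniform is exactly $\mathcal I(v,v')$. The words $(v,\omega)$ and $(v',\bar\omega)$ are synonyms, and by exchangeability they have the same law. Hence $\mathbb E\|\bar P_v-\bar P_{v'}\|_1\le t+2\,\mathbb E\phi_v(\omega)$, and (5) completes the proof. ∎

**Proof of Lemma 3.** Let $B\in\{\lfloor\zeta\rfloor,\lceil\zeta\rceil\}$ have mean $\zeta$. Let $\beta_1,\beta_2,\beta_3$ be uniform on $\{0,\dots,2T-1\}$, with all four variables independent. Then $U_i=\min\{\beta_i,2T-1-\beta_i\}$ is uniform on $\{0,\dots,T-1\}$. Let $\nu_\zeta$ be the law of
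$$\xi=B+U_1+U_2+U_3 .$$
To *advance* $\beta_i$ is to add one modulo $2T$. We update the variables as follows, recording $\xi$ after each step.

- Among the first $T$ steps, choose one uniformly and replace $B$ there by an independent copy. At each of the others, advance $\beta_1$ with probability $1/2$.
- Then, for each $i=1,2,3$, use $2T-1$ steps. Draw $J_i$ uniformly from $\{0,\dots,2T-1\}$ and advance $\beta_i$ at a uniformly chosen set of $J_i$ of these steps. Each step is again an advance with probability $1/2$.

The final variables are independent of the initial ones. Conditionally on the whole schedule, the variables have their initial joint law at every time. Each step is therefore a resampling of $B$ with probability at most $1/T$, independently of the current state. Otherwise it is a lazy reflecting random walk step of one $U_i$. Both kinds of step are exchangeable.

Put $\alpha_0=\mathbb P(U_i=0\mid\xi)$ and $\alpha_1=\mathbb P(U_i=T-1\mid\xi)$. Given $\xi$, a walk step equals $-1$ with probability $(1-\alpha_0)/4$ and $+1$ with probability $(1-\alpha_1)/4$. So the conditional law of the increment is within total variation distance
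$$\delta=(\alpha_0+\alpha_1)/4+1/T$$
of $\mu$. Its divergence from $\mu$ satisfies $\mathrm{KL}\le\chi^2\le8\delta^2$.

It remains to bound $\mathbb E\alpha_0^2$. By Jensen's inequality, we may also condition on $B$. Let $p_2$ and $p_3$ be the mass functions of sums of two and three of the $U_i$. If $p_2(a)=j/T^2$ with $1\le j\le T$, then $p_2(a-i)\ge(j-i)/T^2$ for $0\le i<j$. Hence $p_3(a)\ge j^2/(2T^3)$, and
$$\mathbb E\alpha_0^2\le\sum_{a=0}^{2T-2}\frac{(p_2(a)/T)^2}{p_3(a)}\le\frac4{T^2}.$$
The same holds for $\alpha_1$ by symmetry. Thus $(\mathbb E\delta^2)^{1/2}\le2/T$ and $\mathcal I\le32/T^2$. ∎

**Proof of Lemma 4.** Suppose the conclusion fails. Since $\Gamma<k/4$, each $F(\theta)$ has a coordinate above $3/4$. Since $\Gamma<3K/32$, it has fewer than $K/2$ coordinates in $(1/4,3/4)$.

Let $\chi$ equal $0$ on $[0,1/4]$, equal $1$ on $[3/4,1]$, and be linear between. Applying it coordinatewise, define
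$$Y(\theta)=\chi(F(\theta))-\chi(F(-\theta)).$$
This map is continuous and odd. It never vanishes, because the supports are disjoint.

Each $Y(\theta)$ has at most $K-1$ non-integer coordinates. It therefore lies in the span of $K-1$ coordinate vectors and one vector in $\{-1,0,1\}^V$. There are finitely many such subspaces, each of dimension at most $K$, so a generic linear map to $\mathbb R^K$ is injective on each of them. Composing it with $Y$ gives a continuous odd map $\mathbb S^K\to\mathbb R^K$ with no zero. This contradicts the Borsuk–Ulam theorem. ∎
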